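\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information Scaling in Large Fading Networks with Analog Mega Update Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes placed at random on a fixed area and forming $n$ source-destination (S-D) pairs, and ask how the age of information scales when every bit has to cross a Gaussian channel. Links have path loss exponent $\alpha>2$ and Rayleigh fading that is independent across slots and causally known to all nodes. An update has $O(\log n)$ bits. The throughput-delay trade-offs of multihop routing and hierarchical cooperation stop at an age of about $\sqrt n$. We give a three-phase scheme that carries many updates as one \emph{analog mega update packet} over polynomially many hops without decoding. It achieves an average age of $O(n^{e(\alpha)}\log n)$, where $e(\alpha)=\frac{2\alpha+2}{7\alpha+4}$ is below $\frac13$ and tends to $\frac27$ as $\alpha$ grows. We also prove lower bounds for \emph{semilinear} schemes, in which coding is arbitrary but the fading gains serve only to set the coefficients of affine maps of polynomial dynamic range. These schemes, ours included, have age $\Omega(n^{1/4}/\log n)$. With $n^{o(1)}$ relaying stages their optimal exponent is exactly $\frac13$, so within this class the many hops are necessary. With no limit on the number of stages, a gap between $\frac14$ and $e(\alpha)$ remains.
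\end{abstract}

\section{Introduction}

A node that monitors a remote process needs its information to be recent. The age of information \cite{Kaul12} quantifies this need as the time that has passed since the newest delivered update was generated. A small age asks for two things at once: updates must be delivered often, and each of them must travel quickly.

In large wireless networks these two demands conflict. Among $n$ source-destination (S-D) pairs, multihop routing supports an aggregate throughput of about $\sqrt n$ \cite{Gupta00}, with a delay proportional to the throughput \cite{Gamal06}. Hierarchical cooperation raises the throughput to nearly $n$ \cite{Ozgur07}, but even its delay-optimized form \cite{Ozgur10} has a delay equal to the throughput up to logarithmic factors. An age of $\Delta$ requires throughput $\Omega(n/\Delta)$ together with delay $O(\Delta)$. Hence, neither architecture brings the age below about $\sqrt n$.

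The works closest to ours are those of Buyukates, Soysal and Ulukus, who posed the age scaling problem for $n$ S-D pairs. They merge the updates of a cell into a \emph{mega update packet} and obtain an age of $O(n^{1/4}\log n)$ in \cite{Buyukates19a}. In \cite{Buyukates19b} they add hierarchy and drive the exponent to zero; see also \cite{Buyukates21}, and \cite{Zhang24} for mobile nodes. In the model of \cite{Buyukates19b}, a link delivers a packet after an exponential time whose mean does not depend on how many updates the packet holds. This leaves open how much of the gain survives on a physical channel, where every bit has a cost.

In this paper, we study this question in a Gaussian network with path loss exponent $\alpha>2$, fast Rayleigh fading, causal global channel knowledge, and updates of $O(\log n)$ bits. We show that a mega update packet has a physical counterpart. If $K$ sources transmit together, a cluster of relays observes a random mixture of their symbols, and this mixture moves to the next cluster in a single slot. The expensive step is to take the mixture apart. We therefore move many packets in parallel over many short hops and open each one only at the end of its route. The resulting average age is
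\begin{align}
O\big(n^{e(\alpha)}\log n\big),\qquad e(\alpha)=\frac{2\alpha+2}{7\alpha+4}<\frac13 .
\end{align}
For $\alpha=4$ the exponent is $5/16$. The scheme then sustains a throughput of order $n^{11/16}$ with delay $O(n^{5/16}\log n)$, whereas the delay of \cite{Ozgur10} at this throughput is about $n^{11/16}$.

We also prove a converse for \emph{semilinear} schemes, defined in Section~\ref{model}. They may code, decode and quantize arbitrarily, but they use the fading gains only to choose the coefficients of affine maps. If $\nu\ge\sqrt n$ of the pairs are active, such a scheme with $h$ relaying stages satisfies
\begin{align}
\Delta^3\min\{h,\Delta\}=\Omega\big(\nu^2/(n\log^4 n)\big). \label{intro_conv}
\end{align}
Three consequences follow for this class. First, logarithmic age is impossible for $n$ pairs, since the exponent is at least $1/4$. Second, with $n^{o(1)}$ stages the optimal exponent is exactly $1/3$, so no hierarchy with a bounded number of stages matches our scheme. Third, for fixed $\delta>0$ and $n^{1/2+\delta}\le\nu\le n^{5\alpha/(6\alpha+2)}$, the optimal age lies between $(\nu^2/n)^{1/4}$ and $(\nu^2/n)^{\alpha/(4\alpha-2)}$ up to logarithmic factors. These exponents meet as $\alpha\to\infty$. We do not determine the exact exponent at finite $\alpha$ when the number of stages is unlimited, and we prove no converse outside the semilinear class.

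Several ingredients are known. Matched filtering at relays is used in \cite{Dana06}, and its gain under free cooperation within groups of relays is computed in \cite{Morgenshtern07}. Letting the channel add partial results is the idea of \cite{Nazer07}. Multihop between clusters appears in \cite{Niesen09}. That the clusters of a single amplify-and-forward chain must grow linearly with the number of hops is shown in \cite{Wagner07}. Our converse uses the fact that an unknown Rayleigh channel sees only a Gram matrix of its inputs \cite{Marzetta99}, along with multipole expansions \cite{Greengard87}. Our contributions are the network-wide transport and unpacking of analog packets, with all cooperation and interference accounted for, and the argument with many copies of the network that gives (\ref{intro_conv}).

\section{System Model and Age Metric}\label{model}

The positions of the $n$ nodes are independent and uniform on the unit square. A permutation without fixed points assigns a destination to each node, and $\nu$ of the resulting pairs are active. Both choices are independent of the positions. The main case is $\nu=n$, and all nodes may relay. In slot $t$, node $i$ receives
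\begin{align}
Y_i[t]=\sum_{j\ne i}d_{ij}^{-\alpha/2}H_{ij}[t]X_j[t]+Z_i[t], \label{channel}
\end{align}
where $d_{ij}$ is the distance between the nodes and $\alpha>2$ is fixed. The variables $H_{ij}[t]$ and $Z_i[t]$ are independent $\mathcal{CN}(0,1)$ over all indices. The power constraint is $E|X_j[t]|^2\le1$. Every node knows the positions, the pairing, and all fading gains up to the current slot. This is the model of \cite{Ozgur07,Ozgur10} with Rayleigh gains that are independent across slots.

At the start of each slot, every active source observes a fresh, uniformly distributed sample of $L$ bits. At the end of slot $t$, the destination of pair $i$ outputs a timestamp $u_i(t)\le t$ and an estimate of the sample taken in that slot. A known dummy sample has timestamp $0$. For every $i$ and $t$, the estimate must be correct with probability at least $0.99$. The average age is
\begin{align}
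\Delta=\limsup_{\tau\to\infty}\frac1{\nu\tau}\sum_{t=1}^{\tau}\sum_{i}E[t-u_i(t)+1].
\end{align}
Expectations are taken for given positions, and ``with high probability'' (w.h.p.) refers to the positions. Throughout, $n$ is large, logarithms are natural, and $c,C$ denote positive constants that may change from line to line.

We call a scheme \emph{semilinear} if in slot $t$ each node $i$ computes the following, in this order.
\begin{enumerate}
\item A \emph{soft value} $V_i[t]$. This is an affine function of the node's earlier received symbols and code symbols, plus independent $\mathcal{CN}(0,1)$ read-out noise.
\item A \emph{code symbol} $U_i[t]$ with $|U_i[t]|\le1$. This is any function of the node's samples, received symbols and soft values so far.
\item The transmitted symbol $X_i[t]$. This is an affine function of the node's received symbols and code symbols so far.
\end{enumerate}
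The output of a destination is any function of its own samples, received symbols and soft values. The functions that give code symbols and outputs do not depend on the fading. The affine maps are affine over the reals, and their coefficients are arbitrary functions of the fading up to slot $t$. Coefficients and soft values have second moments at most $n^{c_0}$, where $c_0$ is any fixed, sufficiently large constant.

Since coefficients may be polynomially large, the read-out noise only limits the precision to $O(\log n)$ bits. Memory is unlimited. The class accommodates amplify-and-forward, beamforming, distributed MIMO with linear precoders and detectors, and decoding or quantization after linear equalization.

A semilinear scheme has \emph{depth} $h$, or $h$ relaying stages, if the slots can be labeled in advance from $\{1,\dots,h\}$ as follows. In a slot with label $\ell$, the three steps use received symbols only from slots with labels below $\ell$, and soft values and code symbols only from slots with labels at most $\ell$. Labels need not increase with time, so pipelining is allowed.

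\section{Age Analysis of a Single S-D Pair}

Our scheme runs in sessions of a fixed length $S$. Each source sends the sample taken at the start of a session, and its destination switches to this sample when the session ends. The age of a pair cycles through $S,\dots,2S-1$, and therefore
\begin{align}
\Delta=(3S-1)/2. \label{session_age}
\end{align}
The next lemma reduces the design of a session to the delivery of one unreliable bit per pair.

\begin{lemma}\label{lem:round}
Suppose that a procedure, called a round, lasts $\tau_0$ slots and involves only the fading and noise of these slots. Suppose that it delivers one bit for every active pair, each with error probability at most $1/10$ whatever the input bits are. Then $\Delta=O(\tau_0(L+\log n))$ is achievable, with error probability at most $1/n$ per update.
\end{lemma}

\begin{Proof}
By the Gilbert-Varshamov bound, there is a binary code with $2^L$ words, length $R=\lceil C(L+\log n)\rceil$ and minimum distance at least $R/3$. Send one code bit per round. Given all codewords, the errors of a pair in different rounds are independent. By Hoeffding's inequality, $R/6$ or more errors occur with probability at most $e^{-2R/225}\le1/n$. Now apply (\ref{session_age}) with $S=R\tau_0$.
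\end{Proof}

\section{Proposed Analog Transmission Scheme}

\subsection{Outline of the Scheme}

The $\nu$ bits of a round are grouped into $P$ packets of $K\approx\nu/P$ bits each. In Phase~I, the senders of a packet transmit together to a cluster of relays. In Phase~II, the resulting analog vector crosses the network in $O(k)$ hops of length $1/k$. In Phase~III, about $N=n/P$ nodes jointly apply a matched filter and deliver the $K$ bits to $K$ different nodes.

Three effects determine the parameters. First, interference accumulates over the hops of Phase~II, so each hop can tolerate a relative interference of only $1/k$. Packets that move in the same slot must then be $k^{1/\alpha}$ hop lengths apart. On average this still lets about $k^\beta$ packets cross the network per slot, where
\begin{align}
\beta=1-2/\alpha .
\end{align}
Second, a hop through $M\approx n/k^2$ relays adds a mean square error of order $K/M$, so we need $Kk\lesssim M$. Third, unpacking takes about $K/\sqrt N$ slots, and all packets can be unpacked in parallel. Table~\ref{table} lists the resulting durations.

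\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Operation & Number of slots\\ \hline
Phase I & packing & $O(P/k^\beta)$\\ \hline
Phase II & analog transport & $O(k+P/k^\beta)$\\ \hline
Phase III & unpacking & $O(P/k^\beta+\nu/\sqrt{nP})$\\ \hline
\end{tabular}
\vspace{2mm}
\caption{Durations of the phases with $P$ packets and hop length $1/k$.}
\label{table}
\end{table}

Balancing the entries suggests $P\approx Tk^\beta$ and a round of $O(T)$ slots, where
\begin{align}
T=\big(\nu^2/(nk^\beta)\big)^{1/3}. \label{defT}
\end{align}
We call $k$ \emph{admissible} if
\begin{align}
1\le k\le T\qquad\text{and}\qquad \nu k^{3-\beta}\le nT. \label{adm}
\end{align}
The second condition expresses $Kk\lesssim M$. We now make this outline rigorous.

\subsection{Detailed Description of the Scheme}

Fix $\delta>0$, let $n^{1/2+\delta}\le\nu\le n$, and let $k$ be admissible. Then $T^4\ge\nu^2/n$, so $T\ge n^{\delta/2}$. Keeping $T$ unchanged, round $k$ up to a power of two that is at least $4$. Relations (\ref{defT}) and (\ref{adm}) still hold up to constant factors.

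Let $J$ be the least power of two with $J\ge\max\{4,k^{\beta/2}\}$. Let $b$ be the least power of two with $b\ge\max\{J^2,\sqrt{Tk^\beta}\}$. Then $J\le k$. Since $k=O(T)$, we have
\begin{align}
b^2=\Theta(Tk^\beta),\quad \frac{b^2}{J^2}=\Theta(T),\quad \frac{\nu}{b^2}=\Theta\Big(\frac{nT^2}{\nu}\Big).
\end{align}
In particular, $n/b^2\ge\nu/b^2\ge cT^2$. Put $G=\lceil T\rceil$, and let $\Gamma$ be the largest power of four with $n/(b^2\Gamma)\ge4G$. For a small constant $\epsilon\in(0,1)$ to be chosen later, define
\begin{align}
N=\Gamma G,\quad M=\lfloor n/(8k^2)\rfloor,\quad K=\lfloor\epsilon\nu/b^2\rfloor .
\end{align}
Then $N=\Theta(n/b^2)$. For large $n$, (\ref{defT}) and (\ref{adm}) give $M\ge k$, $K\ge G$ and
\begin{align}
\frac KN\le C\epsilon,\qquad \frac{Kk}M\le C\epsilon,\qquad \frac{K^2}{NG^2}\le C\epsilon^2. \label{params}
\end{align}
The constants $c,C$ in this section do not depend on $\epsilon$.

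We partition the network in three ways: into $J\times J$ \emph{cells}, into $b\times b$ \emph{subcells}, and into $k\times k$ \emph{relay squares}. Squares include their left and lower edges, and the last two partitions refine the first. Each subcell is further divided into $\Gamma$ equal squares, called \emph{groups}. The following hold w.h.p.
\begin{itemize}
\item Every group has at least $2G$ nodes. We name $G$ of them \emph{listeners} and $G$ others \emph{speakers}. A subcell thus has $N$ of each.
\item In every relay square, the concentric square of half the side has at least $M$ nodes. We name $M$ of them \emph{relays}.
\item For every ordered pair of cells, at most $2\nu/J^4$ active pairs go from the first to the second.
\item Every subcell has at most $2\nu/b^2$ active destinations.
\end{itemize}
Indeed, all the means are $\Omega(T)$, so Chernoff and union bounds apply. For the third item, first split the pairs into three classes of node-disjoint pairs.

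In the grid of cells and in the grid of subcells, divide the columns into consecutive blocks of four. The \emph{partner} of a square is the square two columns away in the same row and block. Partner subcells lie in the same cell. If the side is $\rho$, any distance between a square and its partner is in $[\rho,4\rho]$.

An \emph{analog mega update packet} is a list of complex values $y_a$, one for each node $a$ of a set $A$. In a \emph{hop} from $A$ to a set $A'$, every $a\in A$ transmits $y_a/\sqrt{|A|}$ in the same slot. Every $r\in A'$ divides its received symbol by $(|A|^{-1}\sum_{a\in A}d_{ra}^{-\alpha})^{1/2}$ to obtain its value $y_r$. Each hop below has a \emph{scale} $\rho$, meaning that $A\cup A'$ has diameter at most $4\rho$ and that all distances from $A$ to $A'$ are at least $\rho/2$.

The scheme proceeds in steps, and each step is completed for all packets before the next begins. Within a step we apply Lemma~\ref{lem:reuse} of Section~\ref{note} with a \emph{spacing} $s\ge1$. If every square of side $s\rho$ meets at most $\lambda$ of the required transmissions, the lemma fits them into $O(\lambda)$ slots with relative interference $O(s^{-\alpha})$. We take $s=k^{1/\alpha}$ in Phase~II and $s=1$ elsewhere.

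Index the subcells by $(x,x')\in\{0,\dots,b-1\}^2$. Write
\begin{align}
x=x_1b/J+x_2b/J^2+x_3,
\end{align}
with $0\le x_1,x_2<J$ and $0\le x_3<b/J^2$. Let $\pi(x)$ be the result of exchanging $x_1$ and $x_2$. Let $Q(x,x')$ be the relay square that contains the lower left corner of subcell $(x,x')$. A \emph{long leg} moves one packet for each $(x,x')$ through the following three phases.

{\bf Phase~I. Creating analog mega update packets:} Packet $(x,x')$ has $K$ distinct \emph{senders}, which lie in the partner of the cell containing subcell $(x,x')$. Sender $i$ starts with a bit $y_i=\chi_i\in\{\pm1\}$. The packet hops to the relays of $Q(x,x')$. These hops have scale $1/J$, and each cell is involved in $O(b^2/J^2)$ of them. Thus, the phase takes $O(T)$ slots.

{\bf Phase~II. Analog transport:} The packet moves along its row to $Q(\pi(x),x')$, by one relay square per step. After $k$ steps all packets have arrived. It then moves in the same way along its column to $Q(\pi(x),\pi(x'))$. These hops have scale $1/k$.

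In both halves of the phase, the packets start within $O(1/k)$ of distinct points of a lattice of spacing $1/b$. All packets that are still moving in a given direction have been translated by the same vector. Hence, a square of side $s/k$ meets $O(1+b^2s^2/k^2)=O(T/k)$ hops of one step. The $2k$ steps take $O(T)$ slots in total.

{\bf Phase~III. Unpacking over the air:} Translate subcell $(\pi(x),\pi(x'))$ to the same position in the partner of its cell. The packet hops to the $N$ listeners of the translated subcell. As in Phase~I, this takes $O(T)$ slots. Each subcell now holds exactly one packet. The $K$ bits of this packet are to reach $K$ distinct \emph{targets} in the partner subcell, and we also write $i$ for the target of bit $i$.

For a hop from $A$ to $A'$, put
\begin{align}
p_{ra}=\frac{d_{ra}^{-\alpha}}{\sum_{a'\in A}d_{ra'}^{-\alpha}},\qquad \frac{c}{|A|}\le p_{ra}\le\frac{C}{|A|}. \label{defp}
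\end{align}
The \emph{signature} of bit $i$ starts at the senders as $f_{ai}=\mathbf 1\{a=i\}$. It is updated at each hop of the packet by
\begin{align}
f_{ri}=\sum_{a\in A}\sqrt{p_{ra}}\,H_{ra}f_{ai}, \label{deff}
\end{align}
using the gains of that slot. All nodes can compute it. Next, for a set $F$ of listeners of the packet, give weight $1/|F|$ to each member of $F$ and weight zero to the other listeners. Propagate the weights backward along the route by $w_a=\sum_{r}w_rp_{ra}$. Let $w_{i,F}$ be the weight that reaches sender $i$, and write $w_i$ when $F$ contains all $N$ listeners. By (\ref{defp}), $c/K\le w_{i,F}\le C/K$.

Unpacking has two steps. In the first, each listener $r$ in turn sends $\theta y_r$ to the speakers of its group, where $\theta>0$ is a small constant. Speaker $j$ forms $\tilde y_{jr}=\theta^{-1}d_{jr}^{\alpha/2}\overline{H_{jr}}\,Y_j$ from that slot. It then forms, for every bit $i$,
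\begin{align}
g_{ji}=\frac1{w_iG}\sum_{r}\overline{f_{ri}}\,\tilde y_{jr}, \label{defg}
\end{align}
where the sum is over the listeners of its group. Groups work in parallel, so this step takes $O(G)$ slots.

In the second step, the targets are split into $G$ lists of size at most $2K/G$. A list $I$ is served in one slot, in which every speaker $j$ of the subcell transmits
\begin{align}
X_j=N^{-3/4}\sum_{i\in I}d_{ij}^{\alpha/2}\,\overline{H_{ij}}\,g_{ji}. \label{beam}
\end{align}
Subcells work in parallel, so this step also takes $O(G)$ slots. Target $i$ sets $\hat\chi_i=N^{-1/4}Y_i$. In one further slot, it reads $n\hat\chi_i$ as a soft value and decides by the sign of the real part.

A \emph{short leg} also has one packet per subcell, but it skips the relays. The targets are $K$ nodes of that subcell, and the senders are $K$ nodes in the partner of the cell containing it. The packet makes a single hop, of scale $1/J$, to the listeners of the partner subcell, and is unpacked as above. A short leg takes $O(T)$ slots as well.

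We now bound the errors. Fix the input bits of a leg, and write $\|\cdot\|_2$ for the root mean square. The first lemma shows that a packet survives its route.

\begin{lemma}\label{lem:transport}
All received values and their signatures satisfy $E|y_r|^4\le C$ and $E|f_{ri}|^4\le C/K^2$. Moreover, for every nonempty set $F$ of listeners of a packet,
\begin{align}
E\Big|\frac1{|F|}\sum_{r\in F}\overline{f_{ri}}\,y_r-w_{i,F}\chi_i\Big|^2\le\frac CK\Big(\frac kM+\frac1{|F|}\Big). \label{mf}
\end{align}
\end{lemma}

\begin{Proof}
In a hop from $A$ with scale $\rho$ and spacing $s$,
\begin{align}
y_r=\sum_{a\in A}\sqrt{p_{ra}}H_{ra}y_a+\sum_{a\notin A}\sqrt{q_{ra}}H_{ra}y_a+\sigma_rZ_r .
\end{align}
The second sum is over the transmitters of the other packets in the slot. The factors $q_{ra}$ and $\sigma_r$ are deterministic. We have $\sigma_r^2\le(4\rho)^\alpha$, and Lemma~\ref{lem:reuse} gives $\sum_aq_{ra}\le Cs^{-\alpha}$. Given the history before the slot, the values $y_r$ are independent, with zero mean and variance
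\begin{align}
W_r=\sum_{a\in A}p_{ra}|y_a|^2+\sum_{a\notin A}q_{ra}|y_a|^2+\sigma_r^2 .
\end{align}
Their conditional fourth moments are at most $2W_r^2$.

Let $v$ be the largest $\|W_r\|_2$ over all packets and all steps so far. After the first hop, $v\le C$. In any later hop, $|A|=M$ and the values $y_a$, $a\in A$, were received in one common slot. Their conditional independence gives
\begin{align}
E\Big(\sum_{a\in A}p_{ra}|y_a|^2\Big)^2
&\le E\Big(\sum_{a\in A}p_{ra}W_a\Big)^2+\sum_{a\in A}p_{ra}^2EW_a^2\nonumber\\
&\le(1+C/M)v^2 .
\end{align}
Every interfering value satisfies $\||y_a|^2\|_2\le\sqrt2\,v$. By Minkowski's inequality, one step replaces $v$ by at most
\begin{align}
(1+C/M+Cs^{-\alpha})v+C\rho^\alpha .
\end{align}
In Phase~II this is at most $(1+C/k)v+C/k$. There are $2k$ such steps and one further hop, so $v\le C$ throughout. Hence, $E|y_r|^4\le C$.

The same recursion applies to (\ref{deff}), without interference or noise. It starts from the variance $p_{ri}\le C/K$, and so $E|f_{ri}|^4\le C/K^2$. By the Cauchy-Schwarz inequality, $E|f_{ri}y_r|^2\le C/K$.

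Let $\Phi_\ell=\sum_rw_r\overline{f_{ri}}\,y_r$, where the sum is over the nodes that hold the packet after its $\ell$th hop. Then $\Phi_0=w_{i,F}\chi_i$, and the last $\Phi_\ell$ is the average in (\ref{mf}). Given the history before a hop, the products $\overline{f_{ri}}\,y_r$ are independent, with means $\sum_{a\in A}p_{ra}\overline{f_{ai}}\,y_a$. Thus, $\Phi_\ell$ is a martingale, and
\begin{align}
E|\Phi_\ell-\Phi_{\ell-1}|^2\le\frac CK\sum_rw_r^2 .
\end{align}
The weights sum to one. By (\ref{defp}), $\sum_rw_r^2\le C/M$ at each of the at most $2k$ relay sets. At the listeners this sum is $1/|F|$. Adding the increments proves (\ref{mf}).
\end{Proof}

\begin{lemma}\label{lem:unpack}
For sufficiently small constants $\theta$ and $\epsilon$ and for large $n$, both kinds of leg obey the power constraint, and every target errs with probability at most $1/20$.
\end{lemma}

\begin{Proof}
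Condition on the history up to the start of the first unpacking step. The variables $\tilde y_{jr}$ of a subcell are then independent, because they belong to distinct pairs of receiver and slot. The mean of $\tilde y_{jr}$ is $y_r$, and its variance is at most
\begin{align}
|y_r|^2+\sum_{r'}(d_{jr}/d_{jr'})^\alpha|y_{r'}|^2+C,
\end{align}
where $r'$ runs over the other listeners that transmit in the slot. By Lemmas~\ref{lem:transport} and~\ref{lem:reuse}, this quantity has root mean square at most $C$. Since $E|f_{ri}|^4\le C/K^2$, the conditional variance of $g_{ji}$ has expectation at most
\begin{align}
C(K/G)^2\cdot G\cdot K^{-1}=CK/G .
\end{align}
Apply (\ref{mf}) to the listeners of one group. It shows that the conditional mean of $g_{ji}$ has second moment at most $C(1+Kk/M+K/G)$. With (\ref{params}) and $K\ge G$, we obtain
\begin{align}
E|g_{ji}|^2\le CK/G. \label{gbound}
\end{align}
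Let $g_i$ be the average of $g_{ji}$ over the $N$ speakers. Its conditional mean is $(w_iN)^{-1}\sum_r\overline{f_{ri}}\,y_r$, summed over all $N$ listeners. Using (\ref{mf}) again, along with conditional independence,
\begin{align}
E|g_i-\chi_i|^2\le C\Big(\frac{Kk}M+\frac KN+\frac K{GN}\Big)\le C\epsilon. \label{gerr}
\end{align}

In the slot that serves target $i$, (\ref{beam}) gives
\begin{align}
\hat\chi_i-g_i={}&\frac1N\sum_{j,i'}\Big(\frac{d_{i'j}}{d_{ij}}\Big)^{\alpha/2}\big(H_{ij}\overline{H_{i'j}}-\mathbf 1\{i'=i\}\big)g_{ji'}\nonumber\\
&+N^{-1/4}Z_i .
\end{align}
Here $j$ runs over all active speakers in the network, and $i'$ over the list that $j$ serves. Given the history before the slot, the terms have zero mean and are uncorrelated, by independence and circular symmetry of the gains. Each active subcell contributes at most $2NK/G$ terms. In the subcell that serves $i$, the distance ratios are at most $4$. Over the other subcells, the largest values of $(d_{i'j}/d_{ij})^\alpha$ have a bounded sum by Lemma~\ref{lem:reuse}. Thus, by (\ref{gbound}) and (\ref{params}),
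\begin{align}
E|\hat\chi_i-g_i|^2\le\frac{CK^2}{NG^2}+N^{-1/2}\le C\epsilon^2+o(1).
\end{align}
Together with (\ref{gerr}) and Markov's inequality, this bounds the error probability by $C\epsilon+o(1)$, read-out noise included.

It remains to check the power. A sender uses $1/K$, a relay at most $C/M$, and a listener at most $C\theta^2$. By (\ref{gbound}), a speaker uses at most $CN^{-3/2}(K/G)^2\le CN^{-1/2}$. We choose $\theta$ first and then $\epsilon$.
\end{Proof}

We can now assemble the legs into a round.

\begin{theorem}\label{thm:ach}
Consider the model of Section~\ref{model} with fixed $\alpha>2$ and $\delta>0$. Let $n^{1/2+\delta}\le\nu\le n$, and let $k$ be admissible. Then w.h.p. there is a semilinear scheme of depth $O(k)$ with
\begin{align}
\Delta=O\bigg(\Big(\frac{\nu^2}{n\,k^{1-2/\alpha}}\Big)^{1/3}(L+\log n)\bigg).
\end{align}
\end{theorem}

\begin{Proof}
Let packet $(x,x')$ of a long leg carry bits whose destinations lie in the cell containing subcell $(\pi(x),\pi(x'))$. The digits $x_1,x_1'$ determine the cell of its senders, and the digits $x_2,x_2'$ determine the cell of its destinations. Hence, exactly $b^2/J^4$ packets serve each ordered pair of cells. Such a pair has at most $2\nu/J^4$ bits, so $\lceil3/\epsilon\rceil$ long legs carry all of them.

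A long leg leaves its bits at distinct nodes, each in the partner of the cell of its destination. We follow it by $\lceil3/\epsilon\rceil$ short legs, which suffice because a subcell has at most $2\nu/b^2$ destinations. Incomplete packets are filled with dummy senders and targets. There are enough nodes for this, since $K\le N$.

The round consists of $O(1)$ legs and lasts $O(T)$ slots. Apply Lemma~\ref{lem:unpack} to the long leg of a bit, and then to its short leg conditionally on the decisions made. The error probability is at most $1/10$, and Lemma~\ref{lem:round} gives the stated age.

Every transmitted symbol is linear in received symbols or in a code symbol. Each coefficient is a polynomially bounded deterministic factor, multiplied in (\ref{beam}) by the conjugates of a signature and two gains, which are independent. The soft values $n\hat\chi_i$ have second moments $O(n^2)$. Thus, the scheme is semilinear. Finally, number the steps of a long leg followed by a short leg consecutively, and reuse these labels in all legs. This takes at most $2k+9$ labels, with $k$ rounded as above.
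\end{Proof}

\begin{theorem}\label{thm:opt}
Under the assumptions of Theorem~\ref{thm:ach}, let $L=O(\log n)$. If $\nu=n$, then w.h.p. a semilinear scheme achieves
\begin{align}
\Delta=O\big(n^{\frac{2\alpha+2}{7\alpha+4}}\log n\big).
\end{align}
If $\nu\le n^{5\alpha/(6\alpha+2)}$, then w.h.p. a semilinear scheme achieves
\begin{align}
\Delta=O\big((\nu^2/n)^{\frac{\alpha}{4\alpha-2}}\log n\big).
\end{align}
\end{theorem}

\begin{Proof}
For $\nu=n$, take $k=n^{\alpha/(7\alpha+4)}$. Then $T=n^{e(\alpha)}=k^{3-\beta}$, so $k$ is admissible. In the second case, take $k=T=(\nu^2/n)^{1/(3+\beta)}$. The second condition in (\ref{adm}) becomes $\nu^{7-\beta}\le n^5$, which is the stated range.
\end{Proof}

With $\nu=n$ and $L=\lceil\log n\rceil$, the scheme has aggregate throughput $\Omega(n^{1-e(\alpha)})$ and delay $O(n^{e(\alpha)}\log n)$. The proofs above use only that the gains are independent and circularly symmetric, with $E|H|^2=1$ and $E|H|^4\le2$. Therefore, Theorems~\ref{thm:ach} and~\ref{thm:opt} also hold for the uniform random phases of \cite{Ozgur07,Ozgur10}, when these are independent across slots.

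\section{Lower Bound on the Average Age}

We return to Rayleigh fading. The argument has two parts. In a window of $D$ slots, a semilinear scheme adapts to the fading through only $O(nD^2)$ coefficients. On the other hand, any one choice of coefficients works for only a very small fraction of the fading realizations. To prove the second fact, we run many copies of the network on the same fading.

Let $\nu\ge\sqrt n$, and let constants now depend on $c_0$ as well. Let $\mathcal P$ be the set of active pairs whose source has horizontal coordinate below $1/3$ and whose destination has horizontal coordinate at least $2/3$. W.h.p., $|\mathcal P|\ge\nu/10$ and all distances are at least $n^{-2}$. Fix such positions and a semilinear scheme of age $\Delta$. Put $D=\lceil2000\Delta\rceil$. We may assume $D\le n$, since otherwise (\ref{intro_conv}) is immediate.

There is a slot $t\ge D$ at which the expected age, averaged over the active pairs, is at most $2\Delta$. The \emph{window} consists of slots $t-D+1,\dots,t$. A pair is \emph{served} if its output at time $t$ is correct and has a timestamp in the window. The expected number of unserved pairs in $\mathcal P$ is at most
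\begin{align}
2\Delta\nu/D+|\mathcal P|/100\le|\mathcal P|/50 .
\end{align}
Hence, with probability at least $0.92$, at least three quarters of $\mathcal P$ are served. Let $\mathcal E$ be the event that this happens and that all received symbols and soft values in the window have modulus at most $n^{c_1}$, where $c_1$ is a large constant.

If the scheme has depth $h\le D$, we keep its labels. Otherwise, we label the slots of the window $1,\dots,D$ in order and set $h=D$.

Once all samples, gains and noises before the window are fixed, each affine map becomes an affine map of the variables in the window. Its constant term absorbs the past. A \emph{program} is a choice of numerical coefficients, constant terms included, for all these maps, that respects the labels. Let $H$ denote the fading in the window. Let $p_\sigma(H)$ be the probability of $\mathcal E$ given $H$ when program $\sigma$ is run, with the functions for code symbols and outputs unchanged.

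\begin{lemma}\label{lem:count}
The past can be fixed so that there is a set $\Sigma$ of programs, with coefficients bounded by $n^{c_1}$, for which $\log|\Sigma|\le CnD^2\log n$ and
\begin{align}
E\max_{\sigma\in\Sigma}p_\sigma(H)\ge1/2 .
\end{align}
\end{lemma}

\begin{Proof}
Consider the gains, noises, transmitted symbols and soft values in the window, and the $O(nD^2)$ coefficients that multiply variables in the window. By Markov's inequality, with probability $1-o(1)$ all of them are polynomially bounded. The received symbols are then polynomially bounded by (\ref{channel}), and so are the constant terms, by subtraction.

Call $H$ \emph{regular} for a given past if all gains and all resulting coefficients, constant terms included, have modulus at most $n^{c_1}$. For large $c_1$, we can fix a past for which, with probability at least $0.9$, $H$ is regular and $\mathcal E$ holds. The samples, gains and noises in the window are independent of this past.

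For regular $H$, round every coefficient toward zero to a multiple of $n^{-c_2}$. Let $\Sigma$ be the set of programs so obtained. They respect the labels, and their number is as stated. Given $H$ and the samples, the joint density of the received symbols and soft values is a product of $2nD$ Gaussian densities of unit variance. The mean in each factor is determined by earlier variables. The code symbols are the same functions of these variables before and after rounding.

On $\mathcal E$, every mean is polynomially bounded and rounding moves it by at most $n^{C-c_2}$, where $C$ does not depend on $c_2$. For large $c_2$, the logarithm of the density therefore changes by at most $1/2$ on $\mathcal E$. The lemma follows, since $0.9e^{-1/2}>1/2$.
\end{Proof}

\begin{lemma}\label{lem:copies}
For every $\sigma\in\Sigma$ and every integer $1\le m\le n^4$,
\begin{align}
E\,p_\sigma(H)^m\le\exp\big(CDhm^2\log^3n-m\nu/80\big).
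\end{align}
\end{lemma}

\begin{Proof}
Run $m$ copies of $\sigma$ with the same $H$, but with independent samples and noises. The left side is the probability of the event $\mathcal E_m$ that $\mathcal E$ holds in all copies.

In a given slot, let $\mathbf x_a\in\mathbb C^m$ list the symbols that node $a$ transmits in the $m$ copies. The program is fixed, so the gains of this slot are independent of these vectors and of all earlier signals. After averaging over the gains, the received vectors $\mathbf y_r\in\mathbb C^m$ are conditionally independent circular Gaussian vectors, with covariances
\begin{align}
I+\sum_{a\ne r}d_{ra}^{-\alpha}\mathbf x_a\mathbf x_a^* . \label{cov}
\end{align}
On $\mathcal E_m$, all $\mathbf x_a$ and $\mathbf y_r$ have polynomially bounded norms.

For $0\le\ell\le h$, let $\mathcal R_\ell$ be the set of nodes with horizontal coordinate at least $\frac13+\frac\ell{3h}$. Consider a slot with label $\ell$ and a node $r\in\mathcal R_\ell$. We show that the part
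\begin{align}
\Lambda_r=\sum_{a\notin\mathcal R_{\ell-1}}d_{ra}^{-\alpha}\mathbf x_a\mathbf x_a^*
\end{align}
of (\ref{cov}) can be approximated, for all such $r$ at once, from a short summary.

The nodes outside $\mathcal R_{\ell-1}$ are at least $1/(3h)$ to the left of the line that bounds $\mathcal R_\ell$. For $j\ge0$, cover those whose distance from this line is in $[2^j/(3h),2^{j+1}/(3h))$ by one column of disjoint squares of side $2^j/(3h)$. This takes $O(h)$ squares in all. View positions as complex numbers $z_a$, and take a square with center $z$ and half-diagonal $\varrho$. For a node $a$ in it, put $\zeta_a=(z_a-z)/\varrho$ and $\omega_r=\varrho/(z_r-z)$. Then $|\zeta_a|\le1$, $|\omega_r|\le1/2$, and
\begin{align}
d_{ra}^{-\alpha}=|z_r-z|^{-\alpha}\sum_{p,q\ge0}\gamma_p\gamma_q(\omega_r\zeta_a)^p(\overline{\omega_r\zeta_a})^q .
\end{align}
Here $\gamma_p$ are the Taylor coefficients of $(1-x)^{-\alpha/2}$, which grow polynomially in $p$. Also, $|z_r-z|^{-\alpha}\le(3h)^\alpha$. Thus, the terms with $p,q\le C\log n$ give any desired inverse polynomial accuracy.

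The \emph{summary} of the slot consists of the matrices $\sum_a\zeta_a^p\overline{\zeta_a}^{\,q}\mathbf x_a\mathbf x_a^*$, one for each square and each retained $(p,q)$, where $a$ runs over the square. Their entries are rounded to inverse polynomial precision and clipped to a polynomial range that is not exceeded on $\mathcal E_m$. The sequence of the $D$ summaries takes at most
\begin{align}
\exp(CDhm^2\log^3n) \label{nsumm}
\end{align}
values. Evaluate the truncated expansion from the summary, and let $\Lambda_r'$ be the nearest positive semidefinite matrix in Frobenius norm. For any desired constant $c_3$, we can arrange that $\|\Lambda_r-\Lambda_r'\|\le n^{-c_3}$ on $\mathcal E_m$.

Define a modified process by replacing $\Lambda_r$ with $\Lambda_r'$ in (\ref{cov}), for all $r\in\mathcal R_\ell$ in every slot with label $\ell$. Both covariances dominate $I$. Hence, the logarithm of the conditional density of $\mathbf y_r$ changes by at most
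\begin{align}
(m+\|\mathbf y_r\|^2)\,\|\Lambda_r-\Lambda_r'\| .
\end{align}
At most $nD$ factors change. For large $c_3$, the probability of $\mathcal E_m$ is therefore at most twice its probability in the modified process.

In the modified process, generate each $\mathbf y_r$ by applying the square root of its covariance to a fresh standard Gaussian vector. Let $\Xi$ consist of these Gaussian vectors, the read-out noises, and the samples of the nodes in $\mathcal R_0$. We claim that $\Xi$ and the summaries determine, in every slot with label $\ell$, the variables $V,U,X$ of the nodes in $\mathcal R_{\ell-1}$ and the received symbols of the nodes in $\mathcal R_\ell$.

The claim follows by induction on time. A node in $\mathcal R_{\ell-1}$ uses received symbols with labels at most $\ell-1$, and soft values and code symbols with labels at most $\ell$. The regions are nested, so all of these are already determined. The modified covariance at $r\in\mathcal R_\ell$ involves only the summary and the transmissions from $\mathcal R_{\ell-1}$. This proves the claim.

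The destinations of $\mathcal P$ lie in $\mathcal R_h$, so their outputs are functions of $\Xi$ and the summaries. Substitute a fixed value for the sequence of summaries in these functions. The resulting outputs are independent of the window samples of the sources of $\mathcal P$, because these sources lie outside $\mathcal R_0$. Given $\Xi$, each of the $m|\mathcal P|$ pairs is then served independently, with probability at most $1/2$. By Hoeffding's inequality, at least three quarters of them are served with probability at most $e^{-m|\mathcal P|/8}\le e^{-m\nu/80}$. A union bound over the values counted in (\ref{nsumm}) completes the proof.
\end{Proof}

\begin{theorem}\label{thm:conv}
Consider the model of Section~\ref{model} with $\sqrt n\le\nu\le n$ and $L\ge1$. There is a constant $c>0$, depending only on $\alpha$ and $c_0$, such that w.h.p. every semilinear scheme satisfies
\begin{align}
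\Delta\ge c\,(\nu^2/n)^{1/4}/\log n ,
\end{align}
and every semilinear scheme of depth $h$ satisfies
\begin{align}
\Delta\ge c\,\big(\nu^2/(nh\log^4n)\big)^{1/3}.
\end{align}
\end{theorem}

\begin{Proof}
Let $B=CnD^2\log n\ge\nu$ be the bound on $\log|\Sigma|$ in Lemma~\ref{lem:count}, and take $m=\lceil320B/\nu\rceil\le n^4$. By Jensen's inequality and Lemmas~\ref{lem:count} and~\ref{lem:copies},
\begin{align}
2^{-m}&\le\sum_{\sigma\in\Sigma}E\,p_\sigma(H)^m\nonumber\\
&\le\exp\big(B+CDhm^2\log^3n-m\nu/80\big).
\end{align}
For large $n$, both $B$ and $m\log2$ are at most $m\nu/320$. Hence, $\nu\le CDhm\log^3n$. Substituting the value of $m$ gives
\begin{align}
\nu^2\le CnD^3h\log^4n .
\end{align}
Here $D=O(\Delta)$, and $h$ is at most both $D$ and the depth of the scheme. This proves (\ref{intro_conv}) and both bounds.
\end{Proof}

Combining the two sides determines the exponent for schemes of small depth.

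\begin{theorem}\label{thm:depth}
Let $\nu=n$ and $L=O(\log n)$. Let $\Delta^*(h)$ be the infimum of the average age over semilinear schemes of depth $h$. If $17\le h\le n^{o(1)}$, then w.h.p. $\Delta^*(h)=n^{1/3+o(1)}$. If $h=\lceil n^\eta\rceil$ for a fixed $0<\eta\le\alpha/(7\alpha+4)$, then w.h.p.
\begin{align}
n^{\frac{1-\eta}3-o(1)}\le\Delta^*(h)\le n^{\frac{1-\eta}3+\frac{2\eta}{3\alpha}+o(1)}.
\end{align}
\end{theorem}

\begin{Proof}
The lower bounds come from Theorem~\ref{thm:conv}. For $\nu=n$, every $k$ between $1$ and $n^{\alpha/(7\alpha+4)}$ is admissible. In the first case, apply Theorem~\ref{thm:ach} with $k=1$, which is rounded to $4$ and uses at most $17$ labels. In the second case, take $k$ to be a small constant times $h$.
\end{Proof}

Since $e(\alpha)<1/3$ for every $\alpha>2$, the scheme of Theorem~\ref{thm:opt} beats all semilinear schemes of depth $n^{o(1)}$ by a polynomial factor.

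\section{Note on Parallel Transmissions}\label{note}

It remains to justify the schedule used in each step of the scheme. It plays the role of the 9-TDMA schedule of \cite{Ozgur07}, with an adjustable guard distance. A \emph{task} is the set of transmitters and intended receivers of one transmission. The distance between two tasks is the least distance between their nodes.

\begin{lemma}\label{lem:reuse}
Let $s\ge1$ and $\lambda\ge1$. Consider a finite family of tasks, each of diameter at most $4\rho$, such that every square of side $s\rho$ meets at most $\lambda$ of them. The tasks can be assigned to $O(\lambda)$ slots so that tasks in the same slot are at least $s\rho$ apart, and every task $\mathcal A$ satisfies
\begin{align}
\sum_{\mathcal A'}\big(d(\mathcal A,\mathcal A')/\rho\big)^{-\alpha}\le Cs^{-\alpha},
\end{align}
where the sum is over the other tasks in its slot.
\end{lemma}

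\begin{Proof}
Join two tasks by an edge if their distance is less than $s\rho$. The $s\rho$-neighborhood of a task is covered by $O(1)$ squares of side $s\rho$, so all degrees are $O(\lambda)$. Color the graph greedily, and give each color one slot. Now choose one node from each task of a slot. These nodes are $s\rho$-separated, so $O(4^j)$ tasks of the slot lie within $2^{j+1}s\rho$ of $\mathcal A$. The sum is therefore at most $C\sum_{j\ge0}4^j(2^js)^{-\alpha}$, which is $O(s^{-\alpha})$ because $\alpha>2$.
\end{Proof}

We used the lemma with $\rho=1/J$ for hops between partner cells and with $\rho=1/k$ in Phase~II. In the two unpacking steps, $\rho$ is the side of a group and of a subcell, respectively, and $\lambda=O(G)$. Tasks in one slot are disjoint, so no node of the scheme has to transmit and receive at the same time.

\end{document}
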